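\documentclass{amsart}
\usepackage{amsmath,amssymb,graphicx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\GC}{\ensuremath{\mathcal{GC}^2}}
\newcommand{\GCD}{\ensuremath{\mathcal{GC}^2\mathcal{D}}}
\newcommand{\GCDK}{\ensuremath{\mathcal{GC}^2\mathcal{DK}}}
\newcommand{\dexp}{\textsc{ExpTime}}
\newcommand{\PFD}{\mbox{\reflectbox{\textup{P}}}}
\newcommand{\gA}{\mathfrak{A}}
\newcommand{\gD}{\mathfrak{D}}
\newcommand{\baf}{\bar f}
\newcommand{\bag}{\bar g}
\newcommand{\bah}{\bar h}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Path-Functional Dependencies in \GC: a Short Proof]{Path-Functional Dependencies in the Guarded Two-Variable Fragment with Counting: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Kourtis and Pratt-Hartmann that the guarded two-variable fragment with counting, extended with a database and with unary and binary path-functional dependencies, has \dexp-complete satisfiability and finite satisfiability problems.
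\end{abstract}

\maketitle

\section{Introduction}

A \emph{path-functional dependency} declares that the records of an information system can be told apart by the values reached from them along given sequences of attributes. An airline might require, say, that a booking be determined by its flight and by the passport of its passenger:
\begin{multline*}
\forall x\forall y\,\big(\mathrm{flight}(x)=\mathrm{flight}(y)\ \wedge\\
\mathrm{passport}(\mathrm{passenger}(x))=\mathrm{passport}(\mathrm{passenger}(y))\rightarrow x=y\big).
\end{multline*}
This dependency compares two sequences of attributes, and is called \emph{binary}; one that compares a single sequence is \emph{unary}. Such constraints go back to Weddell~\cite{Wed89}, and their combination with description logics was studied by Toman and Weddell~\cite{TW08}.

The \emph{guarded fragment} of Andr\'eka, N\'emeti and van Benthem~\cite{ANvB98} permits quantification only relative to an atom containing the variables concerned. Its two-variable version with counting quantifiers, \GC, includes the description logic $\mathcal{ALCQI}$, and has sentences all of whose models are infinite. Kazakov~\cite{Kaz04} placed its satisfiability problem in \dexp, and Pratt-Hartmann~\cite{PH07} did the same for finite satisfiability. Allowing ground atoms, and hence a \emph{database}, gives the logic \GCD. Allowing unary and binary path-functional dependencies as well gives \GCDK. In both logics, no atom may mix constants with variables.

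Kourtis and Pratt-Hartmann~\cite{KP17} proved that satisfiability and finite satisfiability for \GCDK{} are \dexp-complete. To remove the dependencies, they sort violations into ten configurations, according to how these meet the database, and detect them with three families of predicates. To handle the database, they rework the linear programming argument of~\cite{PH07}, tracking each constant through its variables. We prove the same theorem without either analysis. Our upper bound assumes no earlier result about \GC. It uses only elementary graph theory and the polynomial-time solvability of linear programs.

The proof has three steps. In Section~\ref{sec:encoding}, we record walks by \emph{binary} predicates, subject to a composition rule on three elements. We can impose this rule when two of the elements coincide, and we can check it on the database. These two cases suffice whenever every short cycle lies in a copy of the database. In Section~\ref{sec:model}, we cut a model into stars, one for each element, and join the stars together again. This one construction both installs the database and removes all the unwanted short cycles. In Section~\ref{sec:lp}, we decide whether suitable stars exist by deleting arcs from a graph of counters. Section~\ref{sec:main} puts the steps together. It also notes that the first two steps reduce \GCDK{} to \GC, so that the third could be replaced by a citation.

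Several ingredients are borrowed. From~\cite{KP17} we take critical violations, the indexing of predicates by sub-words, and the plan of working in models with few short cycles. Summarizing detours by local labels is familiar from two-way automata~\cite{Var98}. Products with groups of large girth were used by Otto~\cite{Ott04} and, in a form that preserves a database, by Amarilli and Benedikt~\cite{AB20}; see also the removal of cycles in~\cite{PH09}. Replacing a database by one formula per individual follows the treatment of $\mathcal{ALCQI}$ by Lutz, Sattler and Tendera~\cite{LST05}. Balanced collections of stars occur in~\cite{PH09} and in the work of Benedikt, Lu and Tan~\cite{BLT25} on local Presburger quantifiers. Our deletion procedure is a form of type elimination, as in Lu and Tan~\cite{LT22}, and its finite version follows the search for zero-weight cycles of Kosaraju and Sullivan~\cite{KS88}.

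\section{Preliminaries}

\subsection{The logics}
Signatures consist of constants and of unary and binary predicates. A \emph{guard} is an atom $r(x,y)$ or $r(y,x)$, where $r$ is a binary predicate or equality. The formulas of \GC{} are generated from the constant-free atoms in $x$ and $y$, equalities included, by
\begin{itemize}
\item the Boolean connectives;
\item $\forall u$ and $\exists u$, applied to formulas with at most one free variable;
\item $\exists_{\leq C}u$, $\exists_{\geq C}u$ and $\exists_{=C}u$, applied to formulas $\gamma\wedge\beta$ with $\gamma$ a guard.
\end{itemize}
Here $u$ is $x$ or $y$, and $C$ is written in binary. We write $\|\psi\|$ for the length of $\psi$. In \GCD, ground atoms are also formulas; distinct constants denote distinct elements.

Some binary predicates are designated \emph{key predicates}, and must be interpreted as graphs of total irreflexive functions. If $\baf$ is a word of key predicates, $\baf(a)$ is the result of applying these functions to $a$ in order, from left to right. The \emph{dependency} $\PFD[\baf,\bag]$ is true if $\baf(a)=\baf(b)$ and $\bag(a)=\bag(b)$ together imply $a=b$. We regard the unary dependency $\PFD[\baf]$ as $\PFD[\baf,\baf]$. In \GCDK, dependencies are also formulas. This is the setting of~\cite{KP17}.

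\subsection{Graphs of structures}
Two distinct elements of a structure are \emph{adjacent} if some binary predicate relates them, in either order. Two elements are \emph{close} if they are equal or adjacent. Paths and cycles are those of the adjacency graph, so a cycle has at least three elements.

For a key predicate $f$, we read $f^{-1}(a,b)$ as $f(b,a)$. Let $w=r_1\cdots r_k$ be a word in the letters $f$ and $f^{-1}$, with $f$ ranging over key predicates. A \emph{$w$-walk} is a sequence $a_0,\dots,a_k$ such that $r_i(a_{i-1},a_i)$ holds for $1\leq i\leq k$. We put $w^{-1}=r_k^{-1}\cdots r_1^{-1}$.

By a \emph{database} we shall mean a finite non-empty structure $\gD$, without constants, in which any two distinct elements are adjacent. We write $D$ for its domain. A structure $\gA$ \emph{contains} $\gD$ if $\gD$ is an induced substructure of $\gA$. If, moreover, every cycle of length at most $\ell$ in $\gA$ lies in an induced copy of $\gD$, then $\gA$ is \emph{$\ell$-acyclic over $\gD$}.

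\subsection{A normal form}
A formula $\phi(x)$ is \emph{flat} if it is a Boolean combination of atoms in $x$ alone and of counting formulas $\exists_{\bowtie C}\,y\,(\gamma\wedge\beta)$, where $\gamma$ is a guard, $\beta$ is quantifier-free, ${\bowtie}\in\{\leq,\geq,=\}$, and no constants or dependencies occur.

An \emph{instance} is a triple $(\phi,\gD,K)$, where $\gD$ is a database, $K$ is a finite set of dependencies, and $\phi$ is a flat formula having a conjunct $\exists_{=1}y\,f(x,y)$ for every key predicate $f$. A \emph{model} of the instance is a structure that contains $\gD$ and satisfies $\forall x\,\phi$ and $K$. In an instance, key predicates are constrained only through $\phi$; in particular, they need not be total in $\gD$.

\begin{lem}\label{lem:nf}
Given a \GCDK-sentence $\psi$, we can compute in exponential time a list of instances, each of size polynomial in $\|\psi\|$, such that $\psi$ has a (finite) model if and only if some listed instance does.
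\end{lem}

\begin{proof}
Write $\forall u$ as $\neg\exists u\neg$, and drop vacuous occurrences of $\exists u$. The remaining subformulas $\exists u\,\beta$ are sentences, as are the ground atoms and the dependencies. Guess a truth value for each of these. Working from the inside out, replace each of them by its guessed value, and replace each counting subformula $\eta(v)$ by $p_\eta(v)$, where $p_\eta$ is a new unary predicate. Discard the guess unless $\psi$ then evaluates to true.

Below, $\beta$ and $\eta$ are taken after their inner replacements, with the variables swapped if necessary. Let $K$ consist of the dependencies guessed true. Let $\phi$ be the conjunction of all formulas $p_\eta(x)\leftrightarrow\eta(x)$, of $\neg\beta(x)$ for each $\exists u\,\beta$ guessed false, and of $\exists_{=1}y\,f(x,y)\wedge\neg f(x,x)$ for each key predicate $f$.

Add one more binary predicate to the signature. Guess a database $\gD$ with at most $4\|\psi\|$ elements, and an injective interpretation of the constants in $D$. List $(\phi,\gD,K)$ if:
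\begin{enumerate}
\item the ground atoms have their guessed values in $\gD$;
\item for each $\exists u\,\beta$ guessed true, some element of $\gD$ satisfies $\beta$;
\item for each $\PFD[\baf,\bag]$ guessed false, $\gD$ has distinct elements $a$, $b$ with $\baf$-walks to a common element and $\bag$-walks to a common element.
\end{enumerate}
There are only exponentially many guesses.

In a model of a listed instance, with the constants interpreted as chosen, every replacement preserves truth, so $\psi$ holds. Conversely, given a model of $\psi$, guess the actual truth values and define each $p_\eta$ by $\eta$. Let $D$ be a non-empty set made up of the constants and the elements needed for (2) and (3), and interpret the extra predicate as $D\times D$.
\end{proof}

\subsection{Dependencies and their violations}
For each $\PFD[\baf,\bag]\in K$ and each prefix $\bah f$ of $\baf$, with last letter $f$, we call the pair
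\[
(f,\ \bah^{-1}\bag\bag^{-1}\bah)
\]
a \emph{test} of $K$, and its second component a \emph{test word}. A \emph{critical violation} of a test $(f,w)$ consists of elements $a$, $b$, $d$ such that $a\neq b$, both $f(a,d)$ and $f(b,d)$ hold, and there is a $w$-walk from $a$ to $b$. The following observation is from~\cite{KP17}.

\begin{lem}\label{lem:critical}
A structure interpreting the key predicates as total functions satisfies $K$ if and only if no test of $K$ has a critical violation.
\end{lem}

\begin{proof}
There is an $\bah^{-1}\bag\bag^{-1}\bah$-walk from $a$ to $b$ exactly when $a=\bah(a')$ and $b=\bah(b')$ for some $a'$, $b'$ with $\bag(a')=\bag(b')$. If also $a\neq b$ and $f(a)=f(b)$, then $a'\neq b'$ and $\baf(a')=\baf(b')$, so $\PFD[\baf,\bag]$ fails. Conversely, suppose it fails at $a'\neq b'$. Let $\bah f$ be the shortest prefix of $\baf$ on which $a'$ and $b'$ agree, and take $a=\bah(a')$, $b=\bah(b')$ and $d=f(a)$.
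\end{proof}

\section{Encoding critical violations}\label{sec:encoding}

Fix an instance $(\phi,\gD,K)$, and fix $\ell\geq2$ such that every test word has length at most $\ell-2$. For each contiguous sub-word $w$ of a test word, we define an atom $W_w(x,y)$, intended to say that there is a $w$-walk from $x$ to $y$. If $w$ is empty, this atom is $x=y$. If $w$ is a single letter $r$, it is $r(x,y)$. Otherwise, $W_w$ is a new binary predicate. Consider the universally quantified rules
\begin{align}
W_u(x,y)\wedge W_v(y,z)&\rightarrow W_{uv}(x,z),\label{eq:comp}\\
f(x,y)\wedge f(z,y)\wedge W_u(x,y)\wedge W_v(y,z)&\rightarrow x=z,\label{eq:through}\\
f(x,y)\wedge f(z,y)\wedge W_w(x,z)&\rightarrow x=z.\label{eq:around}
\end{align}
In~\eqref{eq:comp}, $u$ and $v$ are non-empty and $uv$ is a sub-word of a test word. In~\eqref{eq:through} and~\eqref{eq:around}, $(f,w)$ is a test and $w=uv$, where $u$ or $v$ may be empty. There are polynomially many rules.

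The three cases of~\eqref{eq:comp} in which two variables coincide say that every element satisfies the flat formulas
\begin{align*}
&\exists_{\leq0}y\,\big(W_v(x,y)\wedge W_u(x,x)\wedge\neg W_{uv}(x,y)\big),\\
&\exists_{\leq0}y\,\big(W_u(x,y)\wedge W_v(y,y)\wedge\neg W_{uv}(x,y)\big),\\
&\exists_{\leq0}y\,\big(W_u(x,y)\wedge W_v(y,x)\wedge\neg W_{uv}(x,x)\big).
\end{align*}
Rule~\eqref{eq:through} says that, for each value of its middle variable, every element of one set equals every element of another. Equivalently, one of the sets is empty or their union has at most one element. So it too is expressed by a flat formula:
\begin{multline*}
\exists_{\geq1}y\,\big(f(y,x)\wedge W_u(y,x)\big)\wedge\exists_{\geq1}y\,\big(f(y,x)\wedge W_v(x,y)\big)\\
\rightarrow\exists_{\leq1}y\,\big(f(y,x)\wedge(W_u(y,x)\vee W_v(x,y))\big).
\end{multline*}
Let $\phi^+$ be the conjunction of $\phi$ with all these formulas. Call an expansion $\gD^+$ of $\gD$ to the new predicates \emph{admissible} if it satisfies~\eqref{eq:comp} and~\eqref{eq:around}.

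\begin{lem}\label{lem:expand}
Every model of $(\phi,\gD,K)$ expands to a model of $\forall x\,\phi^+$ that contains an admissible $\gD^+$.
\end{lem}

\begin{proof}
Give each $W_w$ its intended meaning. Then~\eqref{eq:comp} is immediate, while~\eqref{eq:through} and~\eqref{eq:around} follow from Lemma~\ref{lem:critical}. Being universal, the rules also hold in the substructure induced on $D$.
\end{proof}

For the next two lemmas, let $\gD^+$ be admissible, and let $\gA$ be a model of $\forall x\,\phi^+$ that is $\ell$-acyclic over $\gD^+$.

\begin{lem}\label{lem:walk}
Let $w$ be a sub-word of a test word. If $a$ and $b$ are close, and $\gA$ has a $w$-walk from $a$ to $b$, then $\gA\models W_w(a,b)$.
\end{lem}

\begin{proof}
Let the walk be $a=a_0,\dots,a_k=b$. We use induction on $k$; for $k\leq1$ the claim holds by definition. For $k\geq2$, it suffices to find $i$, with $0<i<k$, such that
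\begin{equation}\label{eq:split}
\text{$a_i$ is close to both $a$ and $b$, and~\eqref{eq:comp} holds at $(a,a_i,b)$.}
\end{equation}
Indeed, cutting $w$ into $uv$ at position $i$, we then have $W_u(a,a_i)$ and $W_v(a_i,b)$ by induction, and hence $W_w(a,b)$.

If some $a_i$ with $0<i<k$ equals $a$ or $b$, then $\phi^+$ gives~\eqref{eq:split} for that $i$. If $a=b$, it gives~\eqref{eq:split} for $i=1$. In the remaining case, $a$ and $b$ are adjacent, and $a_1,\dots,a_{k-1}$ contains a path from $a_1$ to $a_{k-1}$, possibly a single element, that avoids both. Together with $a$ and $b$, this path forms a cycle of length at most $k+1\leq\ell$. So $a$, $a_1$ and $b$ lie in a copy of $\gD^+$. That copy satisfies~\eqref{eq:comp} and its elements are pairwise close, which gives~\eqref{eq:split} for $i=1$.
\end{proof}

\begin{lem}\label{lem:keys}
The structure $\gA$ satisfies $K$.
\end{lem}

\begin{proof}
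Otherwise, by Lemma~\ref{lem:critical}, some test $(f,w)$ has a critical violation $a$, $b$, $d$. Note that $d$ is close to both $a$ and $b$.

Suppose the $w$-walk from $a$ to $b$ visits $d$. Cutting $w$ into $uv$ at that visit, we obtain $W_u(a,d)$ and $W_v(d,b)$ from Lemma~\ref{lem:walk}. This contradicts~\eqref{eq:through}.

Suppose it does not. Then it contains a path from $a$ to $b$ which, together with $d$, forms a cycle of length at most $|w|+2\leq\ell$. So $a$, $b$ and $d$ lie in a copy of $\gD^+$. In particular $a$ and $b$ are adjacent, and Lemma~\ref{lem:walk} gives $W_w(a,b)$. This contradicts~\eqref{eq:around} in that copy.
\end{proof}

\section{Obtaining a model from stars}\label{sec:model}

In this section and the next, $\phi$ is any flat formula and $\gD$ any database, over a common finite signature without constants. Dependencies play no further part in the construction.

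A \emph{1-type} is a maximal consistent set of equality-free literals in $x$. A \emph{2-type} is such a set in $x$ and $y$, and describes a pair of distinct elements. Swapping the variables of a 2-type $\tau$ gives $\tau^{-1}$. A \emph{link} is the 2-type of an adjacent pair. A \emph{star} is a 1-type $\pi$ together with a multiset of links that include $\pi$; the members of this multiset are its \emph{rays}. The star of an element $a$ consists of the 1-type of $a$ and one ray, the 2-type of $(a,b)$, for each $b$ adjacent to $a$.

A guard is false of distinct non-adjacent elements. So if $\theta=\gamma\wedge\beta$ is quantifier-free and $\gamma$ is a guard, the number of $b$ satisfying $\theta(a,b)$ can be read off the star of $a$. It is the number of rays satisfying $\theta$, plus one if $\pi$ satisfies $\theta(x,x)$. We call this the \emph{$\theta$-count} of the star, and use it to evaluate flat formulas on arbitrary stars. Thus an element satisfies a flat formula if and only if its star does.

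Suppose the star of $c$ in $\gD$ has 1-type $\pi_c$ and has $n_{c,\tau}$ rays of type $\tau$. Put
\[
\phi_c(x)\ :=\ \pi_c(x)\wedge\bigwedge_{\tau:\ n_{c,\tau}>0}\exists_{\geq n_{c,\tau}}y\,\big(\tau(x,y)\wedge x\neq y\big).
\]
This formula is flat, since every link contains a guard, and it has polynomial size. It holds at $c$ in every structure containing $\gD$. Hence every model of $\forall x\,\phi$ containing $\gD$ satisfies the \GC-sentence
\begin{equation}\label{eq:chi}
\forall x\,\phi\ \wedge\ \bigwedge_{c\in D}\exists x\,\phi_c.
\end{equation}
Let $N\geq1$ exceed every counting subscript in~\eqref{eq:chi}.

A \emph{balanced family} for $(\phi,\gD)$ is a finite or countably infinite family of stars, each with finitely many rays, such that:
\begin{enumerate}
\item[(B1)] every member satisfies $\phi$;
\item[(B2)] for each $c\in D$, some member satisfies $\phi_c$;
\item[(B3)] for each link $\tau$, the family has as many rays of type $\tau$ as of type $\tau^{-1}$.
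\end{enumerate}

\begin{lem}\label{lem:cut}
If~\eqref{eq:chi} has a (finite) model, then $(\phi,\gD)$ has a (finite) balanced family.
\end{lem}

\begin{proof}
For a finite model, take the stars of its elements; the bijection $(a,b)\mapsto(b,a)$ gives (B3). For an infinite model, first lower every multiplicity above $N$ to $N$ in each of these stars. This affects neither $\phi$ nor the $\phi_c$, and only finitely many different stars result. Take $\aleph_0$ copies of each. A link occurs as a ray if and only if its inverse does, and then both occur $\aleph_0$ times.
\end{proof}

For the converse we need the residual finiteness of free groups, for which we recall the classical argument (cf.~\cite{Sch27}). A word in letters $e$ and $e^{-1}$ is \emph{reduced} if it has no sub-word $ee^{-1}$ or $e^{-1}e$.

\begin{lem}\label{lem:group}
For any set $E$ and any $\ell$, there is a group $G$ with elements $s_e$ $(e\in E)$ such that no non-empty reduced word of length at most $\ell$ evaluates to $1$ under $e\mapsto s_e$. If $E$ is finite, $G$ can be taken finite.
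\end{lem}

\begin{proof}
If $E$ is infinite, take the free group on $E$. If $E$ is finite, let $\Omega$ be the set of elements of that free group of length at most $\ell$, and let $G$ be the symmetric group on $\Omega$, acting on the right. Right multiplication by $e$ is a partial injection on the finite set $\Omega$; extend it to a permutation $s_e$. The permutation obtained from a reduced word $w\in\Omega$ sends the empty word to $w$.
\end{proof}

\begin{lem}\label{lem:glue}
Let $\ell\geq2$. If $(\phi,\gD)$ has a (finite) balanced family, then $\forall x\,\phi$ has a (finite) model that is $\ell$-acyclic over $\gD$.
\end{lem}

\begin{proof}
Take $2|D|$ copies of the family, and let $V$ index the result. The number of rays of each type is now even or infinite. By (B2), we may assume that $D\subseteq V$ and that the star indexed by $c\in D$ satisfies $\phi_c$.

\smallskip\noindent\textbf{Step 1} (Pairing the rays).
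For each ordered pair of distinct $c,d\in D$, select a ray of star $c$ whose type is that of $(c,d)$ in $\gD$. By $\phi_c$, no ray need be selected twice. Pair the ray selected for $(c,d)$ with that selected for $(d,c)$, and call these pairs \emph{internal}. The remaining rays still satisfy (B3), and those of any type with $\tau=\tau^{-1}$ are still even or infinite in number. So they too can be paired off, each with a ray of the inverse type. Call these pairs \emph{external}.

Order each pair $e$ arbitrarily. Let its rays belong to the stars $v_e$ and $v'_e$, and have the types $\tau_e$ and $\tau_e^{-1}$, respectively.

\smallskip\noindent\textbf{Step 2} (Lifting the pairs).
Apply Lemma~\ref{lem:group} to the set of external pairs, and put $s_e=1$ for internal $e$. Form a multigraph on $V\times G$ with an edge $(e,g)$ joining
\[
(v_e,\,g)\quad\text{to}\quad(v'_e,\,gs_e)
\]
for every pair $e$ and every $g\in G$. At each vertex $(v,g)$ there is exactly one edge-end for each ray of star $v$. The internal edges form a simple complete graph on each set $D\times\{g\}$.

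We claim that a closed walk of length at most $\ell$ that repeats no edge uses only internal edges. Follow the walk, writing $e$ whenever it crosses an external edge $(e,g)$ forwards, and $e^{-1}$ whenever it crosses one backwards. Since the walk is closed, the resulting word evaluates to $1$. Suppose two consecutive letters are mutually inverse, and come from edges $(e,g)$ and $(e,g')$. Between these edges the walk uses only internal edges, so its $G$-coordinate does not change. Hence $gs_e=g's_e$ if the letters are $ee^{-1}$, and $g=g'$ if they are $e^{-1}e$. Either way an edge is repeated. So the word is reduced, and therefore empty, as claimed.

It follows that the multigraph has no loops or parallel edges, and that each cycle of length at most $\ell$ lies in some $D\times\{g\}$.

\smallskip\noindent\textbf{Step 3} (Fixing the types).
Give $(v,g)$ the 1-type of star $v$, and give the ordered endpoints of $(e,g)$ the 2-type $\tau_e$. This agrees with their 1-types, and no two edges compete for the same pair of elements. Let no binary predicate relate any other pair of distinct elements. The adjacency graph of this structure is the graph of Step~2, and the star of $(v,g)$ is star $v$. So $\forall x\,\phi$ holds, by (B1). Each $D\times\{g\}$ induces a copy of $\gD$, and we identify $D\times\{1\}$ with $D$. If the family is finite, so is $V\times G$.
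\end{proof}

\section{Reduction to linear programming}\label{sec:lp}

We search for a balanced family by reading stars one ray at a time. Let $\theta_1,\dots,\theta_m$ be the formulas governed by counting quantifiers in~\eqref{eq:chi}. A \emph{profile} is a tuple $(\pi,n_1,\dots,n_m)$, where $\pi$ is a 1-type and $0\leq n_i\leq N$. The profile of a star consists of its 1-type and its $\theta_i$-counts, each capped at $N$. It determines which of the formulas $\phi$ and $\phi_c$ the star satisfies.

Define a directed multigraph $\Gamma$ whose nodes are the profiles and one further node $o$. It has the following arcs:
\begin{itemize}
\item an arc from $o$ to the profile of each star without rays;
\item for each profile $(\pi,n_1,\dots,n_m)$ and each link $\tau$ including $\pi$, an arc labelled $\tau$ from that profile to the one obtained by replacing $n_i$ with $\min(n_i+1,N)$ whenever $\tau$ satisfies $\theta_i$;
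\item an arc to $o$ from each profile satisfying $\phi$.
\end{itemize}
Let $X_c$ be the set of arcs of the last kind whose source also satisfies $\phi_c$. The graph $\Gamma$ can be built in time exponential in the size of $(\phi,\gD)$.

An \emph{excursion} is a directed walk from $o$ to $o$ that does not visit $o$ in between. It \emph{spells} a star: the first arc gives the 1-type, and the labels give the rays. The stars so spelled are exactly those that have finitely many rays and satisfy $\phi$. The star satisfies $\phi_c$ if and only if the last arc of the excursion is in $X_c$.

\begin{lem}\label{lem:decide}
We can decide in exponential time whether $(\phi,\gD)$ has a balanced family, and whether it has a finite one.
\end{lem}

\begin{proof}
For a set $R$ of arcs, let $\mathcal E(R)$ be the following system in variables $z_r\geq0$ $(r\in R)$:
\begin{align}
\sum\{z_r\mid r\text{ enters }q\}&=\sum\{z_r\mid r\text{ leaves }q\}&&\text{for each node }q,\label{eq:flow}\\
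\sum\{z_r\mid r\text{ has label }\tau\}&=\sum\{z_r\mid r\text{ has label }\tau^{-1}\}&&\text{for each link }\tau.\label{eq:balance}
\end{align}
Start with $R$ the set of all arcs. For as long as possible, delete an arc $r\in R$ that fails one of the applicable conditions below:
\begin{enumerate}
\item[(a)] in both problems: $r$ lies on an excursion within $R$;
\item[(b)] in the general problem: if $r$ has label $\tau$, some arc of $R$ has label $\tau^{-1}$;
\item[(c)] in the finite problem: $\mathcal E(R)$ has a rational solution with $z_r\geq1$.
\end{enumerate}
Accept if the final set $R$ meets every $X_c$. Condition (a) is a matter of reachability. Condition (c) asks whether a system of linear inequalities with integer coefficients has a rational solution, which is decidable in time polynomial in the size of the system~\cite{Kha79}. So the procedure runs in time polynomial in the size of $\Gamma$ and the number of links, and hence in exponential time.

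Suppose there is a (finite) balanced family. Spell each member by an excursion, and let $U$ be the set of arcs used. As long as $U\subseteq R$, every arc of $U$ satisfies (a) and, by (B3), also (b). In the finite case it satisfies (c), as we see by letting $z_r$ be the number of times $r$ is used. So no arc of $U$ is ever deleted. By (B2), $U$ meets every $X_c$, and the procedure accepts.

Conversely, suppose it accepts, so that $R$ is non-empty. In the general problem, choose for each $r\in R$ an excursion within $R$ through $r$, and take $\aleph_0$ copies of the star it spells. A link occurs $\aleph_0$ times as a ray if it labels an arc of $R$, and otherwise not at all. So (b) gives (B3).

In the finite problem, add up the solutions supplied by (c), one for each $r\in R$, and clear denominators. This gives a solution of $\mathcal E(R)$ in positive integers. By (a), the arcs of $R$ form a strongly connected graph containing $o$. By~\eqref{eq:flow} and Euler's theorem, some closed walk from $o$ within $R$ uses each arc $r$ exactly $z_r$ times. Cut this walk into excursions, and take the stars they spell. Then~\eqref{eq:balance} gives (B3).

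In both cases (B1) holds by construction, and (B2) holds because every arc of $R$ is used.
\end{proof}

\section{Complexity of \GCDK}\label{sec:main}

\begin{thm}[Kourtis and Pratt-Hartmann~\cite{KP17}]\label{thm:main}
For \GCDK, that is, for \GC{} with ground atoms and with unary and binary path-functional dependencies, both satisfiability and finite satisfiability are \dexp-complete.
\end{thm}

\begin{proof}
Given $\psi$, run through the instances $(\phi,\gD,K)$ listed by Lemma~\ref{lem:nf} and, for each, through the admissible expansions $\gD^+$. Accept if some pair $(\phi^+,\gD^+)$ has a (finite) balanced family. There are exponentially many pairs, each of polynomial size, so by Lemma~\ref{lem:decide} this takes exponential time.

If $\psi$ has a (finite) model, then so does some listed instance, and we accept by Lemmas~\ref{lem:expand} and~\ref{lem:cut}. Conversely, suppose $(\phi^+,\gD^+)$ has a (finite) balanced family. With $\ell$ as in Section~\ref{sec:encoding}, Lemma~\ref{lem:glue} yields a (finite) model of $\forall x\,\phi^+$ that is $\ell$-acyclic over $\gD^+$. By Lemma~\ref{lem:keys}, it satisfies $K$. Its reduct is thus a model of $(\phi,\gD,K)$, and so $\psi$ has a (finite) model.

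The lower bounds are inherited from \GC, whose satisfiability and finite satisfiability problems are both known to be \dexp-hard; see~\cite[Section~1]{PH07}.
\end{proof}

The proof gives two further facts. First, irreflexivity of the key predicates is never used. If the conjuncts $\neg f(x,x)$ are omitted in Lemma~\ref{lem:nf}, the same argument covers arbitrary total functions.

Second, by Lemmas~\ref{lem:cut} and~\ref{lem:glue}, the pair $(\phi,\gD)$ has a (finite) balanced family exactly when the \GC-sentence~\eqref{eq:chi} has a (finite) model. So a \GCDK-sentence is (finitely) satisfiable if and only if one of exponentially many \GC-sentences of polynomial size is, and these can be listed in exponential time. Even for \GCD, the authors of~\cite{KP17} report knowing no natural reduction to \GC. A reader who accepts the upper bounds of~\cite{Kaz04,PH07} may therefore omit Section~\ref{sec:lp}.

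\begin{thebibliography}{ANvB98}

\bibitem[AB20]{AB20}
A.~Amarilli and M.~Benedikt.
Finite open-world query answering with number restrictions.
arXiv:2003.02521, 2020.

\bibitem[ANvB98]{ANvB98}
H.~Andr\'eka, I.~N\'emeti and J.~van Benthem.
Modal languages and bounded fragments of predicate logic.
\emph{Journal of Philosophical Logic}, 27(3):217--274, 1998.

\bibitem[BLT25]{BLT25}
M.~Benedikt, C.-H.~Lu and T.~Tan.
Analysis of logics with arithmetic.
arXiv:2508.03574, 2025.

\bibitem[Kaz04]{Kaz04}
Y.~Kazakov.
A polynomial translation from the two-variable guarded fragment with number restrictions to the guarded fragment.
In \emph{Proc.\ JELIA}, pages 372--384, 2004.

\bibitem[Kha79]{Kha79}
L.~G.~Khachiyan.
A polynomial algorithm in linear programming.
\emph{Soviet Mathematics Doklady}, 20:191--194, 1979.

\bibitem[KPH17]{KP17}
G.~Kourtis and I.~Pratt-Hartmann.
Adding path-functional dependencies to the guarded two-variable fragment with counting.
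\emph{Logical Methods in Computer Science}, 13(4:4), 2017. arXiv:1611.08738.

\bibitem[KS88]{KS88}
S.~R.~Kosaraju and G.~F.~Sullivan.
Detecting cycles in dynamic graphs in polynomial time.
In \emph{Proc.\ STOC}, pages 398--406, 1988.

\bibitem[LST05]{LST05}
C.~Lutz, U.~Sattler and L.~Tendera.
The complexity of finite model reasoning in description logics.
\emph{Information and Computation}, 199:132--171, 2005.

\bibitem[LT22]{LT22}
C.-H.~Lu and T.~Tan.
On two-variable guarded fragment logic with expressive local Presburger constraints.
arXiv:2206.13731, 2022.

\bibitem[Ott04]{Ott04}
M.~Otto.
Modal and guarded characterisation theorems over finite transition systems.
\emph{Annals of Pure and Applied Logic}, 130:173--205, 2004.

\bibitem[PH07]{PH07}
I.~Pratt-Hartmann.
Complexity of the guarded two-variable fragment with counting quantifiers.
\emph{Journal of Logic and Computation}, 17(1):133--155, 2007.

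\bibitem[PH09]{PH09}
I.~Pratt-Hartmann.
Data-complexity of the two-variable fragment with counting quantifiers.
\emph{Information and Computation}, 207(8):867--888, 2009.

\bibitem[Sch27]{Sch27}
O.~Schreier.
Die Untergruppen der freien Gruppen.
\emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, 5:161--183, 1927.

\bibitem[TW08]{TW08}
D.~Toman and G.~E.~Weddell.
On keys and functional dependencies as first-class citizens in description logics.
\emph{Journal of Automated Reasoning}, 40:117--132, 2008.

\bibitem[Var98]{Var98}
M.~Y.~Vardi.
Reasoning about the past with two-way automata.
In \emph{Proc.\ ICALP}, pages 628--641, 1998.

\bibitem[Wed89]{Wed89}
G.~E.~Weddell.
A theory of functional dependencies for object-oriented data models.
In \emph{Proc.\ DOOD}, 1989.

\end{thebibliography}

\end{document}
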